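\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\N}{\mathcal{N}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dm}{\delta_{\max}}

\title{Full convergence and sharp complexity of a non-monotone trust-region method with additional sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this work, we determine the worst-case iteration complexity of ASNTR, the subsampled non-monotone trust-region method of Kreji\'c, Krklec Jerinki\'c, Mart\'{\i}nez and Yousefi for minimizing an average of $N$ smooth non-convex functions. Its authors proved that a subsequence of the gradients vanishes almost surely, under a moment assumption on the generated iterates. We remove this assumption and prove that the whole gradient sequence vanishes. We then show that the expected number of iterations needed to bring the gradient norm below $\eps$ is $O(M+(1+NM^2/D^2)\eps^{-2})$, where $D$ is the size of the additional sample and $M$ bounds the number of sample size increases. A similar bound holds with high probability. The mini-batches may be arbitrary, and no bound on the iterates, the gradients or the variance is assumed. A two-dimensional example shows that, for $\eps\le N^{-1/2}$, the estimate is sharp in $\eps$, $N$, $D$ and $M$ simultaneously.
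\end{abstract}

\section{Introduction}

Training a neural network on a dataset indexed by $\N=\{1,\dots,N\}$ leads to the problem
\begin{equation}\label{prob}
\min_{w\in\R^n} f(w)\triangleq\frac1N\sum_{i=1}^N f_i(w),
\end{equation}
where $f_i$ is the loss on the $i$th example. These losses are typically non-convex, and $N$ is so large that one prefers to work with the averages
\begin{equation}\label{saa}
f_{\N_k}(w)=\frac1{N_k}\sum_{i\in\N_k}f_i(w),\qquad \N_k\subseteq\N,\quad N_k=|\N_k|.
\end{equation}
The method ASNTR of Kreji\'c, Krklec Jerinki\'c, Mart\'{\i}nez and Yousefi \cite{asntr} computes a trust-region (TR) step for \eqref{saa} and checks it on an independent \emph{additional sample}, which may consist of a single index. If the check fails, the step is discarded and $N_k$ grows. Theorem~1 of \cite{asntr} states that $\liminf_k\|\nabla f(w_k)\|=0$ almost surely. It assumes that the $f_i$ are twice continuously differentiable, bounded from below and have Lipschitz gradients. It also assumes that $\E(|f(w_{\tilde k})|)<\infty$, where $\tilde k$ is a random iteration after which $f$ is almost monotone. The iterations before $\tilde k$ are not analyzed, and no complexity bound is given.

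In this work, we analyze the entire run of the same algorithm. We prove that the moment assumption always holds and that $\lim_k\|\nabla f(w_k)\|=0$ almost surely (Theorem~\ref{T1}). If the additional samples have size at least $D$ and $N_k$ is increased at most $M$ times, then the first iteration $T_\eps$ with $\|\nabla f(w_k)\|\le\eps$ satisfies
\begin{equation}\label{main}
\E(T_\eps)=O\Big(M+\Big(1+\frac{NM^2}{D^2}\Big)\eps^{-2}\Big)
\end{equation}
(Theorem~\ref{T2}). This order is attained whenever $\eps\le N^{-1/2}$ (Theorem~\ref{T3} and Corollary~\ref{C1}). Thus an additional sample of size $\Omega(M\sqrt N)$ is necessary and sufficient for ASNTR to have the worst-case iteration count of deterministic TR, up to a constant. The main step is to charge the harm done by each wrongly accepted trial point to the probability that the check would have rejected it. The expected sum of these probabilities is at most $M$.

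\textbf{Literature review.} The check used by ASNTR comes from the line-search method in \cite{lsos}. It was later applied to spectral gradient methods \cite{spectral}, multi-objective problems \cite{asmop} and box constraints \cite{asbox}, among others. The TR extension in \cite{asmop} again obtains a $\liminf$ result under a moment assumption. The closest complexity result that we know is for the line-search method in \cite{asbox}. There, the whole sequence of stationarity measures is shown to vanish under the moment assumption, and \cite[Theorem~3.5]{asbox} bounds the expected number of iterations by $\lceil (N-1)/q\rceil+O(\eps^{-2})$. For equal weights, $q=N^{-(N-1)}$ in general and $q=1/N$ for additional samples of size one. That theorem requires some component to violate the check at every iteration, and its coefficient of $\eps^{-2}$ contains the assumed bound on the expected objective value when the full sample is reached. We need neither hypothesis, and we find the order of the corresponding coefficient for ASNTR.

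For other stochastic TR methods, almost sure convergence \cite{storm} and $O(\eps^{-2})$ bounds in expectation \cite{blanchet} or with high probability \cite{cao} are known when the models are accurate with a prescribed probability. ASNTR imposes no such accuracy. Bounds of order $\eps^{-2}$ are also available for TR methods with different sample size rules \cite{bkm,gg}, and for deterministic non-monotone line searches \cite{gs}.

We use several known ideas. Lemma~\ref{L1} combines the fourth moment method \cite{berger} with Cantelli's inequality. Counting iterations through the logarithm of the radius is standard \cite{gst}. The passage from $\liminf$ to $\lim$ follows the argument of Thomas, see \cite[Sect.~6.4]{cgt}. The refinement of $O(\eps^{-2})$ to $o(\eps^{-2})$ on a fixed problem appears for deterministic methods in \cite{gsim}.

\textbf{Notation.} We write $\|\cdot\|$ for the Euclidean and spectral norms, $x^+=\max\{x,0\}$, and $\mathbf 1\{\cdot\}$ for an indicator. Probability and expectation are $P$ and $\E$, and ``a.s.'' means almost surely. Throughout,
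\[
\gamma_k\triangleq\|\nabla f(w_k)\|,\qquad T_\eps\triangleq\inf\{k\ge0:\gamma_k\le\eps\}.
\]

\textbf{Outline of the paper.} Section~\ref{S2} recalls the method. Convergence and the upper bounds are proved in Sect.~\ref{S3}, and the lower bounds in Sect.~\ref{S4}. Section~\ref{S5} summarizes the results and states what remains open.

\section{The algorithm}\label{S2}

We recall ASNTR from \cite{asntr}. Let $g_k\triangleq\nabla f_{\N_k}(w_k)$ and $Q_k(p)\triangleq g_k^Tp+\frac12p^TB_kp$, where $B_k$ is any symmetric matrix with $\|B_k\|\le L$. The step $p_k$ minimizes $Q_k$ over the ball of radius $\delta_k$, possibly inexactly, so that for a fixed $c\in(0,1]$
\begin{equation}\label{cauchy}
\|p_k\|\le\delta_k,\qquad Q_k(p_k)\le-\frac c2\|g_k\|\min\Big\{\delta_k,\frac{\|g_k\|}{L}\Big\}.
\end{equation}
Non-monotonicity is governed by two deterministic positive sequences with $\sum_kt_k\le t<\infty$ and $\sum_k\tilde t_k\le\tilde t<\infty$. The first enters the ratio
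\[
\rho_k\triangleq\frac{f_{\N_k}(w_k+p_k)-f_{\N_k}(w_k)-\delta_kt_k}{Q_k(p_k)}.
\]
If $Q_k(p_k)=0$, we set $\rho_k=+\infty$ when the numerator is non-positive and $\rho_k=-\infty$ otherwise. The second enters the check
\begin{equation}\label{test}
f_{\D_k}(w_k+p_k)\le f_{\D_k}(w_k)-\nu\|\nabla f_{\D_k}(w_k)\|^2+\delta_k\tilde t_k,
\end{equation}
which is the condition $\rho_{\D_k}\ge\nu$ of \cite{asntr}. Here $\D_k$ is a list of $D_k$ indices drawn uniformly from $\N$ with replacement, and $f_{\D_k}$ is the average over this list. The threshold $\theta$ below is called $\epsilon$ in \cite{asntr}.

\medskip
\noindent\textbf{Algorithm 1 (ASNTR).} Choose $w_0$, a non-empty $\N_0\subseteq\N$, $0<\delta_0\le\dm$, $\theta\in[0,\frac12)$, $\nu\in(0,\frac14)$, $0<\tau_1\le\frac12<\tau_2<1<\tau_3$ and $0<\eta<\eta_1<\eta_2\le\frac34$. For $k=0,1,\dots$:
\begin{enumerate}
\item Compute $p_k$ satisfying \eqref{cauchy}, and compute $\rho_k$.
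\item If $N_k<N$, draw $\D_k$, and set $J_k=0$ if \eqref{test} holds and $J_k=1$ if it fails. If $N_k=N$, set $J_k=0$.
\item If $J_k=1$ or $\|g_k\|<\theta(N-N_k)/N$, choose $\N_{k+1}$ with $N_{k+1}>N_k$. Otherwise set $N_{k+1}=N_k$, keep $\N_{k+1}=\N_k$ if $\rho_k<\eta$, and choose $\N_{k+1}$ anew if $\rho_k\ge\eta$.
\item If $\rho_k\ge\eta$ and $J_k=0$, \emph{accept} the step: $w_{k+1}=w_k+p_k$. Otherwise \emph{reject} it: $w_{k+1}=w_k$.
\item If $\rho_k<\eta_1$, set $\delta_{k+1}=\tau_1\delta_k$. If $\rho_k>\eta_2$ and $\|p_k\|\ge\tau_2\delta_k$, set $\delta_{k+1}=\min\{\tau_3\delta_k,\dm\}$. Otherwise set $\delta_{k+1}=\delta_k$.
\end{enumerate}

Let $\F_k$ be the $\sigma$-algebra of everything determined before Step~2 of iteration $k$, including $\N_k$, $B_k$, $p_k$ and $D_k$. These choices may depend on the past in any measurable way. Given $\F_k$, the entries of $\D_k$ are independent and uniform. We fix deterministic integers $D,M\ge1$ such that $D\le D_k\le N$ for all $k$ and the sample size is increased at most $M$ times. This is no restriction, since $D=1$ and $M=N$ always qualify. The experiments in \cite{asntr} use $D_k=1$ and increase the sample size by the rule
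\begin{equation}\label{geom}
N_{k+1}=\min\{N,\lceil1.01N_k\rceil\},
\end{equation}
for which $M=O(\log N)$. Every failed check causes an increase, so
\begin{equation}\label{budget}
\sum_{k=0}^\infty J_k\le M.
\end{equation}

\section{Convergence analysis}\label{S3}

The only hypothesis on the problem is the following.

\begin{assumption}\label{A1}
Each $f_i$ has a finite infimum and an $L$-Lipschitz gradient on $\R^n$.
\end{assumption}

Adding constants to the $f_i$ does not affect the algorithm, so \emph{we normalize them to be non-negative}. In general, $f(w_0)$ in our bounds can therefore be read as $\frac1N\sum_i(f_i(w_0)-\inf f_i)$. Any $\phi\ge0$ with an $L$-Lipschitz gradient satisfies
\begin{equation}\label{smooth}
|\phi(w+p)-\phi(w)-\nabla\phi(w)^Tp|\le\frac L2\|p\|^2,\qquad\|\nabla\phi(w)\|^2\le2L\phi(w),
\end{equation}
where the second inequality follows from the first with $p=-\nabla\phi(w)/L$.

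We begin by estimating how often a sample mean detects that a population mean is positive.

\begin{lemma}\label{L1}
Let $x_1,\dots,x_N\in\R$ have mean $\mu>0$ and variance $\sigma^2=\frac1N\sum_i(x_i-\mu)^2$. Let $\bar X$ be the mean of $r\le N$ independent uniform draws from these numbers, and let $\pi=P(\bar X>0)$. Then
\[
\pi\ge\frac r{16N}\qquad\text{and}\qquad(1-\pi)\mu^2\le\frac{\pi\sigma^2}r.
\]
\end{lemma}
\begin{proof}
The Cauchy--Schwarz inequality gives $\mu^2\le(\E(\bar X^+))^2\le\pi(\mu^2+\sigma^2/r)$, which is the second claim. If $\sigma=0$, then $\pi=1$. Otherwise put $y_i=(x_i-\mu)/\sigma$. Since $\sum_iy_i^2=N$, we have $\frac1N\sum_iy_i^4\le N$. Hence $Y=\sqrt r(\bar X-\mu)/\sigma$ satisfies
\[
\E(Y)=0,\qquad\E(Y^2)=1,\qquad\E(Y^4)\le\frac Nr+3\le\frac{4N}r.
\]
H\"older's inequality $\E(Y^2)\le(\E|Y|)^{2/3}(\E(Y^4))^{1/3}$ yields $(\E|Y|)^2\ge r/(4N)$. On the other hand, $\E|Y|=2\E(Y^+)\le2P(Y>0)^{1/2}\le2\pi^{1/2}$. The first claim follows.
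\end{proof}

We apply this lemma to the amount by which the true objective violates a version of \eqref{test}. Put $V_k\triangleq1+f(w_k)$ and $q_k\triangleq\E(J_k|\F_k)$. If $N_k<N$, define
\[
\mu_k\triangleq f(w_k+p_k)-f(w_k)+\nu\gamma_k\min\{\gamma_k,1\}-\delta_k\tilde t_k,\qquad Z_k\triangleq\frac{(1-J_k)\mu_k^+}{\sqrt{V_k}}.
\]
If $N_k=N$, set $Z_k=0$. Thus $Z_k$ is the scaled violation that the check overlooks. Define also
\[
a\triangleq\Big(2L(\dm+2\nu)^2+\frac{L^2\dm^4}4\Big)^{1/2},\qquad b\triangleq\frac{4a\sqrt N}D.
\]

\begin{lemma}\label{L2}
Suppose that Assumption~\ref{A1} holds. Then, for every $k$,
\[
0\le Z_k\le a,\qquad\E(Z_k^2|\F_k)\le\frac{a^2}Dq_k,\qquad\E(Z_k|\F_k)\le b\,q_k.
\]
\end{lemma}
\begin{proof}
Condition on $\F_k$. We may assume that $N_k<N$ and $\mu_k>0$, since otherwise $Z_k=0$. Let $v=\nabla f(w_k)/\max\{1,\gamma_k\}$. Then $\|v\|\le1$ and $v^T\nabla f(w_k)=\gamma_k\min\{\gamma_k,1\}\ge\|v\|^2$. Define
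\[
z_i=f_i(w_k+p_k)-f_i(w_k)+2\nu v^T\nabla f_i(w_k),\qquad x_i=z_i-\nu v^T\nabla f(w_k)-\delta_k\tilde t_k.
\]
The mean of the $x_i$ is $\mu_k$. By \eqref{smooth} and the Cauchy--Schwarz inequality,
\[
|z_i|\le(\dm+2\nu)\sqrt{2Lf_i(w_k)}+\frac{L\dm^2}2\le a\sqrt{1+f_i(w_k)},
\]
so $\frac1N\sum_iz_i^2\le a^2V_k$. The difference $z_i-x_i$ is non-negative and independent of $i$. Therefore the variance of the $x_i$ is at most $a^2V_k$, and $\mu_k\le a\sqrt{V_k}$. In particular, $Z_k\le a$.

Every vector $u$ satisfies $\|u\|^2\ge2v^Tu-\|v\|^2\ge2v^Tu-v^T\nabla f(w_k)$. Taking $u=\nabla f_{\D_k}(w_k)$, we see that \eqref{test} fails whenever the mean of the $x_i$ over $\D_k$ is positive. Hence $q_k\ge\pi$, with $\pi$ as in Lemma~\ref{L1} for $r=D_k$. It follows that $q_k\ge D/(16N)$ and
\[
\E(Z_k^2|\F_k)=\frac{(1-q_k)\mu_k^2}{V_k}\le\frac{(1-\pi)\mu_k^2}{V_k}\le\frac{a^2\pi}{D_k}\le\frac{a^2q_k}D.
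\]
Finally, $\E(Z_k|\F_k)\le a\sqrt{q_k/D}=aq_k/\sqrt{q_kD}\le4aq_k\sqrt N/D$.
\end{proof}

Both conditional moments are linear in $q_k$. Together with \eqref{budget}, this controls the total overlooked violation $S\triangleq\sum_{k=0}^\infty Z_k$, however long the method stays with mini-batches.

\begin{lemma}\label{L3}
Suppose that Assumption~\ref{A1} holds. Then
\[
\E(S^2)\le33a^2\frac{NM^2}{D^2}\qquad\text{and}\qquad P\big(S>4b(M+\ell)+a\ell\big)\le e^{-\ell}\quad\text{for all }\ell>0.
\]
\end{lemma}
\begin{proof}
By \eqref{budget}, $\E(\sum_{j\ge k}q_j|\F_k)=\E(\sum_{j\ge k}J_j|\F_k)\le M$. Lemma~\ref{L2} then gives $\E(\sum_{j\ge k}Z_j|\F_k)\le bM$ for every $k$, and $\sum_k\E(Z_k^2)\le a^2M/D$. Since $Z_k$ is $\F_{k+1}$-measurable,
\[
\E(S^2)=\sum_k\E(Z_k^2)+2\sum_k\E\Big(Z_k\,\E\Big(\sum_{j>k}Z_j\Big|\F_{k+1}\Big)\Big)\le\frac{a^2M}D+2b^2M^2\le33a^2\frac{NM^2}{D^2}.
\]
For the tail bound, let $\lambda=1/(a+4b)$ and $\beta=4b\lambda$, so that $\lambda Z_k\le1$ and $\beta\le1$. On $[0,1]$ we have $e^x\le1+2x$ and $e^{-x}\le1-x/2$. Since $Z_kJ_k=0$,
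\[
\E(e^{\lambda Z_k-\beta J_k}|\F_k)\le1+2\lambda\E(Z_k|\F_k)-\frac\beta2q_k\le1.
\]
Iterating this inequality and using \eqref{budget}, we get $\E(\exp(\lambda\sum_{k<K}Z_k))\le e^{\beta M}$ for all $K$, and hence $\E(e^{\lambda S})\le e^{\beta M}$. Markov's inequality gives $P(\lambda S>\beta M+\ell)\le e^{-\ell}$, which is the claim.
\end{proof}

In particular, $S<\infty$ a.s., and the next three lemmas concern an arbitrary sample path with this property. Define
\[
A\triangleq1+f(w_0)+\dm(t+\tilde t),\qquad W\triangleq(\sqrt A+S)^2\le2A+2S^2,
\]
\[
e_k\triangleq\dm(t_k+\tilde t_k)+Z_k\sqrt{V_k},\qquad d_k\triangleq V_k-V_{k+1}+e_k.
\]
Here $d_k$ is the decrease of $f$ corrected by the allowance $e_k$. The definition of $Z_k$ implies
\begin{equation}\label{pass}
\nu\gamma_k\min\{\gamma_k,1\}\le f(w_k)-f(w_k+p_k)+e_k\qquad\text{if }N_k<N\text{ and }J_k=0.
\end{equation}
If step $k$ is rejected, then $d_k=e_k$. If it is accepted, then \eqref{pass}, or $\rho_k\ge\eta$ and \eqref{cauchy}, give
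\begin{equation}\label{acc}
d_k\ge\begin{cases}\nu\gamma_k\min\{\gamma_k,1\}&\text{if }N_k<N,\\[2pt]\frac{\eta c}2\gamma_k\min\{\delta_k,\gamma_k/L\}&\text{if }N_k=N.\end{cases}
\end{equation}
Thus $d_k\ge0$ in all cases. We now show that all iterates lie in an explicit level set.

\begin{lemma}\label{L4}
Suppose that Assumption~\ref{A1} holds. Then $\sup_kV_k\le W$, $\sum_kd_k\le W$, and $\{f(w_k)\}$ converges.
\end{lemma}
\begin{proof}
Let $\bar V_K=\max_{k\le K}V_k$. For every $K$,
\begin{equation}\label{tele}
V_K+\sum_{k<K}d_k=V_0+\sum_{k<K}e_k\le A+S\sqrt{\bar V_K}.
\end{equation}
The right-hand side is non-decreasing in $K$, so $\bar V_K\le A+S\sqrt{\bar V_K}$, which implies $\sqrt{\bar V_K}\le\sqrt A+S$. The right-hand side of \eqref{tele} is therefore at most $W$. This proves both bounds. It also shows that $\sum_ke_k<\infty$, so $V_K$ converges by the equality in \eqref{tele}.
\end{proof}

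Next, we classify the iterations at which the true gradient is large. A mini-batch model need not be accurate for $f$ at any radius. Instead, we use the fact that a very short step can pass the check only when $e_k$ is large. Let
\[
\kappa\triangleq\tau_1\min\Big\{\frac c{8L},\frac\nu3,\delta_0\Big\},\qquad\omega\triangleq\min\Big\{\frac\nu2,\frac{\eta c\kappa}{2\tau_3}\Big\}.
\]

\begin{lemma}\label{L5}
Suppose that Assumption~\ref{A1} holds, $\eps\in(0,1]$ and $\gamma_k>\eps$. Then at least one of the following is true:
\begin{enumerate}
\item[(a)] $J_k=1$ or $d_k\ge\omega\eps^2$;
\item[(b)] $\delta_{k+1}=\tau_1\delta_k\ge\kappa\eps$;
\item[(c)] $N_k=N$, $\delta_k\le\kappa\eps/\tau_3$ and $\rho_k>\eta_2$.
\end{enumerate}
Moreover, if $N_k=N$, then $\delta_{k+1}\ge\min\{\delta_k,\kappa\eps\}$.
\end{lemma}
\begin{proof}
Call the radius \emph{small} if $\delta_k\le\kappa\eps/\tau_1$. In that case $L\delta_k\le c\eps/8<\gamma_k$ and $\delta_k\le\nu\eps/3$. If the radius is small and $N_k=N$, then \eqref{smooth} and $\|B_k\|\le L$ bound the numerator of $\rho_k$ from above by $Q_k(p_k)+L\delta_k^2$, while \eqref{cauchy} gives $-Q_k(p_k)\ge c\gamma_k\delta_k/2$. Hence
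\begin{equation}\label{vs}
\rho_k\ge1-\frac{2L\delta_k}{c\gamma_k}>\frac34\ge\eta_2.
\end{equation}
So a small radius is never reduced when $N_k=N$, which proves the last assertion.

Assume from now on that $J_k=0$, and suppose first that the step is rejected. Then $\rho_k<\eta$ and $\delta_{k+1}=\tau_1\delta_k$, so (b) holds unless the radius is small. If it is small, then $N_k<N$ by \eqref{vs}. From \eqref{pass} and \eqref{smooth} we obtain
\[
\nu\eps\gamma_k\le\gamma_k\delta_k+\frac L2\delta_k^2+e_k\le\frac32\gamma_k\delta_k+e_k\le\frac\nu2\eps\gamma_k+e_k.
\]
Thus $d_k=e_k\ge\nu\eps^2/2$, and (a) holds.

Suppose now that the step is accepted. If $N_k<N$, or if $N_k=N$ and $\delta_k>\kappa\eps/\tau_3$, then \eqref{acc} gives (a). In the remaining case the radius is small, and \eqref{vs} gives (c).
\end{proof}

Condition \eqref{cauchy} permits steps so short that Step~5 never enlarges the radius. For the non-asymptotic bounds we exclude this.

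\begin{assumption}\label{A2}
If $N_k=N$, then $\|p_k\|\ge\tau_2\min\{\delta_k,\|g_k\|/L\}$.
\end{assumption}

This holds automatically for the exact subproblem solution, which is how $p_k$ is defined in \cite{asntr}. Indeed, that solution either lies on the boundary or satisfies $B_kp_k=-g_k$. It also holds for any step at least as long as the Cauchy step. Assumption~\ref{A2} is not needed for Theorem~\ref{T1}.

We can now bound how long the gradient can stay large. Let $K_\eps\triangleq|\{k:d_k\ge\omega\eps^2\}|$. By Lemma~\ref{L4}, $K_\eps\le W/(\omega\eps^2)$.

\begin{lemma}\label{L6}
Suppose that Assumption~\ref{A1} holds, $\eps\in(0,1]$ and $\gamma_k>\eps$ for $k_0\le k<k_1$. Let $\hat\delta$ be the radius at the first iteration $k\ge k_0$ with $N_k=N$, with $\hat\delta=\infty$ if there is none. If Assumption~\ref{A2} holds or $\kappa\eps\le\hat\delta$, then
\[
k_1-k_0\le C_1\Big(M+K_\eps+\Big|\log\frac{\delta_{k_0}}{\kappa\eps}\Big|\Big),
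\]
where $C_1$ depends only on $\tau_1$ and $\tau_3$.
\end{lemma}
\begin{proof}
Put $\psi_k=|\log(\delta_k/(\kappa\eps))|$. Let $l_-$ and $l_+$ be the smaller and the larger of $\log(1/\tau_1)$ and $\log\tau_3$. We always have $\psi_{k+1}\le\psi_k+l_+$. Consider $k_0\le k<k_1$. In case (b) of Lemma~\ref{L5}, $\psi_{k+1}\le\psi_k-l_-$.

In case (c) we have $\delta_k\le\|g_k\|/L$ and $\tau_3\delta_k\le\kappa\eps\le\dm$. Under Assumption~\ref{A2} it follows that $\|p_k\|\ge\tau_2\delta_k$, so $\delta_{k+1}=\tau_3\delta_k$ and again $\psi_{k+1}\le\psi_k-l_-$. If instead $\kappa\eps\le\hat\delta$, the last assertion of Lemma~\ref{L5} shows that $\delta_k\ge\kappa\eps$ at all full sample iterations in the range, so case (c) does not occur.

The number $r$ of iterations of type (a) in the range is at most $M+K_\eps$. Summing the changes of $\psi_k$ gives $0\le\psi_{k_0}+l_+r-l_-(k_1-k_0-r)$, and the claim follows.
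\end{proof}

The first main result strengthens \cite[Theorem~1]{asntr} and shows that its moment assumption is redundant.

\begin{theorem}\label{T1}
Suppose that Assumption~\ref{A1} holds. Then $\E(\sup_kf(w_k))\le2A+66a^2NM^2/D^2$, and the following statements hold a.s.
\begin{enumerate}
\item[(i)] The sequence $\{f(w_k)\}$ converges and $\lim_{k\to\infty}\|\nabla f(w_k)\|=0$.
\item[(ii)] $\min_{j\le k}\|\nabla f(w_j)\|=o(k^{-1/2})$.
\item[(iii)] If $N_k<N$ for all $k$, then $\nabla f_i(w_k)\to0$ for every $i\in\N$. If $\theta>0$, the full sample is reached after finitely many iterations.
\end{enumerate}
\end{theorem}
\begin{proof}
The moment bound and the convergence of $f(w_k)$ follow from Lemmas~\ref{L3} and~\ref{L4}. Fix a sample path on which $S$ and $\sum_kq_k$ are finite. This is the case a.s., since $\E(\sum_kq_k)\le M$.

(i) For every $k_0$, Lemma~\ref{L6} applies to all sufficiently small $\eps$ and shows that $\gamma_k\le\eps$ for some $k\ge k_0$. Hence $\liminf_k\gamma_k=0$. Now fix $\eps\in(0,1]$. By \eqref{acc}, whenever $\gamma_j>\eps$ we have
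\[
d_j\ge c_\eps\|w_{j+1}-w_j\|,\qquad c_\eps\triangleq\min\Big\{\frac{\nu\eps^2}{\dm},\frac{\eta c\eps}2,\frac{\eta c\eps^2}{2L\dm}\Big\}.
\]
Given $k$, let $k'\ge k$ be the first index with $\gamma_{k'}\le\eps$. Then
\[
\gamma_k\le\eps+L\|w_{k'}-w_k\|\le\eps+\frac L{c_\eps}\sum_{j\ge k}d_j.
\]
The last sum tends to zero as $k\to\infty$, and $\eps$ is arbitrary, so $\gamma_k\to0$.

(ii) We have $\eps^2K_\eps\le\sum_k\min\{\eps^2,d_k/\omega\}$, which tends to zero with $\eps$ by dominated convergence. Lemma~\ref{L6} with $k_0=0$ therefore gives $\eps^2T_\eps\to0$. Let $\eps_k=\frac12\min_{j\le k}\gamma_j$. If some $\eps_k$ is zero, there is nothing to prove. Otherwise $\eps_k\to0$ and $T_{\eps_k}>k$, so $k\eps_k^2\to0$.

(iii) Suppose that $N_k<N$ for all $k$. As in \cite[Lemmas~1 and~2]{asntr}, consider the outcome $\D_k=(i,\dots,i)$, whose conditional probability is at least $N^{-N}$. For all large $k$ we have $q_k<N^{-N}$, so every such outcome satisfies \eqref{test}:
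\begin{equation}\label{each}
\nu\|\nabla f_i(w_k)\|^2\le f_i(w_k)-f_i(w_k+p_k)+\dm\tilde t_k,\qquad i\in\N.
\end{equation}
Suppose that infinitely many steps are accepted. The sum of \eqref{each} over the accepted steps telescopes and $f_i\ge0$, so $\nabla f_i(w_k)\to0$ along these steps. Every iterate is the starting point of the next accepted step, so the limit holds along the whole sequence. Suppose instead that finitely many steps are accepted. Then $w_k$ is eventually constant, and \eqref{budget} implies that eventually $\rho_k<\eta$. Hence $\delta_k\to0$, and the right-hand side of \eqref{each} tends to zero.

In both cases $\nabla f_i(w_k)\to0$ for all $i$, so $g_k\to0$. If $\theta>0$, then $\|g_k\|<\theta/N\le\theta(N-N_k)/N$ for all large $k$. Step~3 would then increase the sample size infinitely often, which is impossible.
\end{proof}

By (iii), the mini-batch scenario studied in \cite{asntr} has probability zero for every positive threshold $\theta$. The second main result is the complexity bound announced in \eqref{main}.

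\begin{theorem}\label{T2}
Suppose that Assumptions~\ref{A1} and~\ref{A2} hold. There is a constant $C$, depending only on $L,c,\nu,\eta,\tau_1,\tau_3,\delta_0,\dm$, such that for all $\eps\in(0,1]$
\[
\E(T_\eps)\le C\Big(M+\Big(A+\frac{NM^2}{D^2}\Big)\eps^{-2}\Big).
\]
Moreover, for every $\ell>0$, with probability at least $1-e^{-\ell}$,
\[
T_\eps\le C\Big(M+\Big(A+\ell^2+\frac{N(M+\ell)^2}{D^2}\Big)\eps^{-2}\Big)\quad\text{for all }\eps\in(0,1].
\]
\end{theorem}
\begin{proof}
Since $\kappa\le\delta_0$ and $W\ge1$, we have $0\le\log(\delta_0/(\kappa\eps))\le(\delta_0/\kappa)W\eps^{-2}$. Lemma~\ref{L6} with $k_0=0$ gives, a.s. and for all $\eps\in(0,1]$,
\[
T_\eps\le C_1\Big(M+\Big(\frac1\omega+\frac{\delta_0}\kappa\Big)W\eps^{-2}\Big).
\]
Both claims now follow from $W\le2A+2S^2$ and Lemma~\ref{L3}.
\end{proof}

\section{Worst-case examples}\label{S4}

In this section, we show that the factor $1+NM^2/D^2$ cannot be reduced. A few components can go unnoticed by the check for about $N/D$ iterations at each sample size. The method can then travel a distance of order $NM/D$ while these components grow quadratically, which raises $f$ by an amount of order $NM^2/D^2$. Afterwards it has to descend along a slope of order $\eps$.

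\subsection{Configuration}

We take $D_k=D$ and solve all subproblems exactly, so that \eqref{cauchy} and Assumption~\ref{A2} hold. The sample sizes follow a schedule $N_0=n_0<n_1<\dots<n_M=N$, each increase moving from $n_j$ to $n_{j+1}$. It is convenient to regard the lists $\D_k$ as drawn independently for all $k$, including those iterations in which they are not used.

We need the following classical fact. If $H_k$ counts the successes in the first $k$ of a sequence of independent trials with success probability $q$, then
\begin{equation}\label{doob}
P(H_k>\beta k\text{ for some }k\ge1)\le q/\beta\qquad\text{for all }\beta>0.
\end{equation}
This is Doob's maximal inequality for the backwards martingale $H_k/k$; see \cite[Sects.~4.4 and~4.7]{durrett}.

\subsection{Arbitrary parameters}

The first example works for all admissible values of the parameters of Algorithm~1, including $\theta$, $\{t_k\}$ and $\{\tilde t_k\}$. It uses the freedom that the algorithm leaves in the choice of $\N_k$.

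\begin{theorem}\label{T3}
There are positive constants $L,F,N_*,c_0$, depending only on $\delta_0$ and $\dm$, with the following property. Let $N\ge N_*$, $1\le D\le N$, $0<\eps\le N^{-1/2}$, and let $1\le m\le M$ be such that
\begin{equation}\label{sched}
n_j\le\sqrt N+jN/D\qquad\text{for }0\le j<m.
\end{equation}
Then there are non-negative functions $f_1,\dots,f_N$ on $\R^2$ with $L$-Lipschitz gradients, a point $w_0$ with $f(w_0)\le F$, and a rule for choosing $\N_k$, such that ASNTR with $B_k=I$ satisfies
\[
P\Big(T_\eps\ge c_0\Big(1+\frac{Nm^2}{D^2}\Big)\eps^{-2}\Big)\ge2^{-9}.
\]
\end{theorem}
\begin{proof}
Set
\[
s=2^{-11}\min\{\delta_0,1\},\qquad\alpha=\frac{3\max\{1,\dm\}}s,\qquad N_*=\max\{8,(268\dm)^2\}.
\]
We may replace $m$ by $\max\{1,m-2\}\ge m/3$ at the cost of a factor $9$ in $c_0$. Since $n_0\le\sqrt N\le N-3$ and the schedule is strictly increasing, we can therefore assume that $n_j\le N-3$ for $j<m$.

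\emph{The functions.} Let $X=sNm/D$, $\zeta=\eps N\le\sqrt N$, $\Lambda=(N+X^2/4)/\zeta$ and $\I=[X,X+\Lambda]$. Define
\[
h(x)=3N+\int_{-\infty}^x\big(\min\{z,X-z\}\big)^+dz-\int_{-\infty}^x\big(\zeta-\operatorname{dist}(z,\I)\big)^+dz.
\]
The first integral equals $x^2/2$ on $[0,X/2]$, equals $x^2/4+(X-x)(3x-X)/4$ on $[X/2,X]$, and equals $X^2/4$ for $x\ge X$. The second is at most $\zeta^2/2\le N/2$ for $x\le X$, and at most $\zeta\Lambda+\zeta^2\le2N+X^2/4$ everywhere. Consequently,
\begin{equation}\label{hprop}
h\ge N\text{ on }\R,\qquad h(x)\ge N+x^2/4\text{ on }[0,X],\qquad h(0)\le3N,\qquad h'=-\zeta\text{ on }\I.
\end{equation}
Also $h'$ is $2$-Lipschitz, so $|h'|\le2\sqrt h$ by \eqref{smooth}.

We split $3h$ into three non-negative functions, one of which decreases steeply at any given point. For $i=1,2,3$, let
\[
\phi_i(x)=\frac{2\pi i}3+10\int_0^xh(z)^{-1/2}dz,\qquad u_i=h\,(1+\cos\phi_i).
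\]
Then $u_i\ge0$, $u_1+u_2+u_3=3h$, and $u_i'=h'(1+\cos\phi_i)-10\sqrt h\sin\phi_i$. The function $u_i'$ is locally Lipschitz, and almost everywhere
\[
|u_i''|=\big|h''(1+\cos\phi_i)-15h'h^{-1/2}\sin\phi_i-100\cos\phi_i\big|\le4+30+100=134.
\]
For each $x$, one of the three angles has sine at least $1/2$. Let $i(x)$ be the first such index. Then
\begin{equation}\label{steep}
u_{i(x)}'(x)\le4\sqrt{h(x)}-5\sqrt{h(x)}=-\sqrt{h(x)}.
\end{equation}
Writing $w=(x,y)$, we define
\[
f_i(w)=\alpha u_i(x)\quad(i=1,2,3),\qquad f_4(w)=y^2/2,\qquad f_i=0\quad(i\ge5),
\]
and $w_0=(0,2\zeta)$. We can take $L=134\alpha$ and $F=9\alpha+2$.

\emph{The samples.} If $x_k<X$ and $N_k\le N-3$, let $\N_k$ consist of $i(x_k)$ and the first $N_k-1$ indices greater than $4$. In all other cases, let $\N_k=\{5,\dots,N_k+4\}$ if $N_k\le N/2$, and $\N_k=\{1,\dots,N_k\}$ if $N_k>N/2$. This rule depends only on $(w_k,N_k)$, so it retains the sample whenever Step~3 requires that.

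Let $H_k$ be the number of lists among $\D_0,\dots,\D_{k-1}$ that meet $\{1,2,3,4\}$. Each list does so with probability $q=1-(1-4/N)^D$. We have $q\le4D/N$ and $1-q\ge(1-4/N)^N\ge2^{-8}$. Apply \eqref{doob} with $\beta=2q/(1+q)<1$. With probability at least $(1-q)/2\ge2^{-9}$, we have $H_k\le\beta k$ for all $k$, and therefore
\begin{equation}\label{event}
k-H_k\to\infty,\qquad k-H_k\ge\frac{1-q}{2q}H_k\ge2^{-11}\frac NDH_k\quad\text{for all }k.
\end{equation}
We work on this event from now on.

\emph{The ascent.} We claim that, up to and including the first $k$ with $x_k\ge X$,
\begin{equation}\label{ind}
y_k=2\zeta,\qquad\delta_k\ge\delta_0,\qquad x_k\ge\delta_0(k-H_k),\qquad N_k=n_j\text{ for some }j\le H_k.
\end{equation}
This is true for $k=0$. Suppose that it holds at $k$ and that $x_k<X$. By \eqref{event}, $sjN/D\le x_k<X$, so $j<m$ and $N_k\le N-3$. By \eqref{sched} and \eqref{hprop},
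\[
N_k\le\sqrt N+x_k/s\le(3/s)\sqrt{h(x_k)}.
\]
Hence \eqref{steep} gives $g_k=(-\|g_k\|,0)$ with
\[
\|g_k\|\ge\alpha\sqrt{h(x_k)}/N_k\ge\max\{1,\dm\}.
\]
So the threshold $\theta$ does not cause an increase of the sample, $p_k=(\delta_k,0)$, and $0<-Q_k(p_k)\le\|g_k\|\delta_k$. Using $\|g_k\|\ge\alpha\sqrt N/N_k$ and $N\ge N_*$, we obtain
\[
f_{\N_k}(w_k)-f_{\N_k}(w_k+p_k)\ge\|g_k\|\delta_k-\frac{67\alpha\delta_k^2}{N_k}\ge\Big(1-\frac{67\dm}{\sqrt N}\Big)\|g_k\|\delta_k\ge\frac34\|g_k\|\delta_k.
\]
Thus $\rho_k\ge3/4>\eta_1$, and the radius is not reduced. If $\D_k$ misses $\{1,2,3,4\}$, then \eqref{test} reads $0\le\delta_k\tilde t_k$, so the step is accepted and the sample size is unchanged. Otherwise $x_{k+1}\ge x_k$ and $j$ grows by at most one. In both cases $y_{k+1}=y_k$. This proves \eqref{ind} at $k+1$.

By \eqref{event} and \eqref{ind}, there is a first index $k_*$ with $x_{k_*}\ge X$, and $x_{k_*}<X+\dm$. For $k<k_*$ we have $\gamma_k\ge y_k/N=2\eps$.

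\emph{The descent.} Since $\Lambda\ge1/\eps\ge\sqrt N\ge2\dm$, the point $x_{k_*}$ lies in the left half of $\I$. Whenever $x_k\in\I$, we have $\gamma_k\ge3\alpha\zeta/N>\eps$. Moreover, the first coordinate of $g_k$ is $0$ if $N_k\le N/2$ and $-3\alpha\zeta/N_k$ otherwise, so it lies in $[-6\alpha\eps,0]$. As $B_k=I$, the step equals $-g_k$ times a factor in $(0,1]$. Thus $0\le x_{k+1}-x_k\le6\alpha\eps$, whether or not the step is accepted. It follows that
\[
T_\eps\ge\frac{\Lambda/2}{6\alpha\eps}=\frac1{12\alpha}\Big(1+\frac{s^2Nm^2}{4D^2}\Big)\eps^{-2}.\qedhere
\]
\end{proof}

Together with Theorem~\ref{T2}, this example determines the worst case.

\begin{corollary}\label{C1}
Fix the parameters of Algorithm~1, and fix $L$ and $F$ at least as large as in Theorem~\ref{T3}. Let $N\ge N_*$, $1\le D\le N$, $1\le M<N$ and $0<\eps\le N^{-1/2}$. Consider all problems \eqref{prob} whose components are non-negative with $L$-Lipschitz gradients, all $w_0$ with $f(w_0)\le F$, and all implementations of ASNTR that satisfy Assumption~\ref{A2}, use $D_k=D$ and increase the sample size at most $M$ times. The supremum of $\E(T_\eps)$ over this class is
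\[
\Theta\Big(\Big(1+\frac{NM^2}{D^2}\Big)\eps^{-2}\Big),
\]
with constants independent of $N$, $D$, $M$ and $\eps$. For the rule \eqref{geom} with $N_0\le N^{1/4}$, the corresponding supremum is $\Theta((1+N\log^2N/D^2)\eps^{-2})$.
\end{corollary}
\begin{proof}
The upper bounds follow from Theorem~\ref{T2}, since $M<N\le\eps^{-2}$. The schedule with $n_j=j+1$ for $j<M$ satisfies \eqref{sched} with $m=M$, so Theorem~\ref{T3} gives the first lower bound. Under \eqref{geom}, $M=O(\log N)$ and each increase at most doubles the sample size. Hence $n_j\le\sqrt N$ for $j\le\frac14\log_2N$, and \eqref{sched} holds with some $m\ge\frac14\log_2N$.
\end{proof}

\subsection{Uniformly random mini-batches}

The same loss can occur when the mini-batches are random. We show this for one admissible choice of the parameters.

\begin{theorem}\label{T4}
Let $\theta=0$ and $\delta_0=\dm=1$, and let every newly chosen $\N_k$ be uniform among the subsets of size $N_k$, given the past. Let $1\le D\le N/16$, $0<\eps\le1/(4N)$, and let $1\le m\le M$ satisfy $n_{m-1}\le N/16$. Then there are non-negative functions $f_1,\dots,f_N$ on $\R$ with $1$-Lipschitz derivatives, a point $w_0$ with $f(w_0)\le5$, and a rule for choosing $B_k\in\{0,1\}$, such that
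\[
P\Big(T_\eps\ge\frac1{36}\Big(1+\frac{Nm^2}{196D^2}\Big)\eps^{-2}\Big)\ge\frac16.
\]
\end{theorem}
\begin{proof}
Let $X=\lceil Nm/(7D)\rceil$, $\zeta=2\eps N\le1/2$, $\Lambda=(N+X^2/4)/\zeta$, $\I=[X,X+\Lambda]$ and $s=\min\{\eps/(X+1),\tilde t_0/2,\dots,\tilde t_{3X}/2\}$. Define
\begin{align*}
f_1(w)&=2N+\int_{-\infty}^w\big(\min\{z+8,X-\tfrac12-z\}\big)^+dz-\int_{-\infty}^w\big(\zeta-\operatorname{dist}(z,\I)\big)^+dz,\\
f_i(w)&=s\int_w^\infty\min\{1,(X+1-z)^+\}\,dz,\qquad i\ge2.
\end{align*}
In $f_1$, the first integrand vanishes for $z\ge X-\frac12$ and has total integral at least $X^2/4$. The second vanishes for $z\le X-\frac12$ and has total integral $N+X^2/4+\zeta^2$. So all components are non-negative and have $1$-Lipschitz derivatives. With $w_0=0$ and $N\ge16$, we get $f(w_0)\le(2N+32)/N+s(X+1)\le5$. We take $B_k=0$ if $w_k<X$ and $B_k=1$ otherwise.

\emph{The ascent.} Suppose that $w_k\in\{0,\dots,X-1\}$, $\delta_k=1$ and $k\le3X$. Then $f_1'(w_k)\ge1/2$, so $\gamma_k\ge1/(2N)-s>\eps$. If $1\notin\N_k$, then $f_{\N_k}$ has slope $-s$ on $[w_k,w_k+1]$, so $p_k=1$ and $\rho_k\ge1$. If $1\in\N_k$, then $g_k>0$ and $p_k=-1$, because $(N_k-1)s\le1/4\le f_1'(w_k)/2$. In this case, for $z\in[w_k-1,w_k]$,
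\[
N_kf_{\N_k}'(z)\ge\tfrac78f_1'(w_k)-(N_k-1)s\ge\tfrac34\big(f_1'(w_k)-(N_k-1)s\big)=\tfrac34N_kg_k,
\]
so $\rho_k\ge3/4$. In both cases the radius stays equal to $1$ and the next sample is newly drawn. If $1\notin\D_k$, the check holds, since $s+\nu s^2\le\tilde t_k$.

Generate the new samples so that $1\in\N_k$ if and only if $U_k\le N_k/N$, where the $U_k$ are independent and uniform on $[0,1]$. Let $H_k$ count the indices $j<k$ with $1\in\D_j$, and let $R_k$ count those with $U_j\le1/16$. By two applications of \eqref{doob}, the event
\[
\mathcal E=\{H_k\le3Dk/N\text{ and }R_k\le3k/16\text{ for all }k\}
\]
has probability at least $1/3$. We claim that on $\mathcal E$, until the iterates reach $X$, the point $w_k$ is an integer, $\delta_k=1$, the sample size has been increased at most $H_k$ times, and
\[
w_k\ge k-H_k-2R_k\ge7k/16.
\]
This is true for $k=0$. If it holds at $k$ and $w_k<X$, then $k<3X$ and $H_k\le3Dk/N\le7Dw_k/N<m$. Hence $N_k\le N/16$, so $1\in\N_k$ implies $U_k\le1/16$. By the preceding paragraph,
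\[
w_{k+1}-w_k\ge1-\mathbf 1\{1\in\D_k\}-2\cdot\mathbf 1\{U_k\le1/16\},
\]
and the sample size can grow only if $1\in\D_k$. This proves the claim. Thus, on $\mathcal E$, the iterates reach $X$ exactly, with $\gamma_k>\eps$ until then.

\emph{The descent.} If $w_k\in\I$, then $\gamma_k\ge\zeta/N=2\eps$ and
\[
0\le w_{k+1}-w_k\le|g_k|\le\frac\zeta{N_k}\mathbf 1\{1\in\N_k\}+s.
\]
Also $\rho_k\ge1$, by \eqref{smooth} and $B_k=1$. A sample is retained only after a rejected step with ratio below $\eta$, so on every sample path $\N_k$ is newly drawn whenever $w_k\in\I$. Therefore $\E(\mathbf 1\{w_k\in\I\}|g_k|)\le\zeta/N+s\le3\eps$. For $K=\lfloor\Lambda/(18\eps)\rfloor$, Markov's inequality gives
\[
P\Big(\sum_{k<K}\mathbf 1\{w_k\in\I\}|g_k|>\Lambda\Big)\le\frac16.
\]
So, with probability at least $1/3-1/6$, the event $\mathcal E$ occurs and none of $w_0,\dots,w_K$ lies beyond $\I$. In that case
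\[
T_\eps\ge K+1\ge\frac\Lambda{18\eps}=\frac1{36}\Big(1+\frac{X^2}{4N}\Big)\eps^{-2},
\]
and the result follows from $X\ge Nm/(7D)$.
\end{proof}

\section{Conclusion}\label{S5}

We have shown that the gradients generated by ASNTR converge to zero almost surely on every finite sum whose components are bounded from below and have Lipschitz gradients. For $\eps\le N^{-1/2}$, the worst-case expected number of iterations is of order $(1+NM^2/D^2)\eps^{-2}$. With geometric growth from a small initial mini-batch, an additional sample of one index therefore costs a factor of order $N\log^2N$ in the worst case, and a size of order $\sqrt N\log N$ is necessary and sufficient to remove this factor.

These results count iterations, and we do not claim sharp bounds on the number of component gradient evaluations. The exact order for $\eps>N^{-1/2}$ is not determined here. It also remains open whether the bound improves when uniformly random mini-batches are combined with a fixed positive threshold $\theta$.

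\end{document}
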